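\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf A Morrey--Sobolev inequality for processes indexed by VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $X$ be a sequence of independent random variables. Let $X^A$ be obtained by resampling the coordinates in a set $A$ or, for symmetric variables, by changing their signs. We prove that if $A$ ranges over a countable class of VC dimension $d\ge 1$ and $p\ge Cd$, then for every integrable $f$ the $L^p$ norm of $\sup_A(f(X^A)-\E f(X))_+$ is at most $C\sqrt p$ times the $L^p$ norm of the Efron--Stein gradient of $f$. The constants are absolute, so the VC dimension plays the part of the dimension in Morrey's embedding theorem. For sign changes of a Bernoulli sequence, some classes of dimension $d$ require $p\ge 2d$, and no finite $p$ works for a class of infinite dimension. The main step is a maximal inequality for polynomials of degree $k$ in random signs with constant $(2+k/d)^{Cd}$. As a special case we get the Bednorz--Lata\l{}a maximal inequality for Bernoulli sums with leading constant one and an additive weak variance term, without chaining or the Bernoulli Theorem. A separate short argument, which does use that theorem, answers a question of Bednorz on general sets of multipliers.
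\end{abstract}

\section{Introduction}

Throughout, $I$ is a countable set, $\cA$ is a nonempty class of its subsets and $(F,\|\cdot\|)$ is a real separable Banach space. We write $\eps=(\eps_i)_{i\in I}$ for a sequence of independent symmetric signs, and $C$ for an absolute constant whose value may differ between occurrences. For $S\subset I$ let $\cA_{|S}=\{A\cap S:\,A\in\cA\}$. The VC dimension of $\cA$ is the supremum of the sizes of finite sets $S$ with $|\cA_{|S}|=2^{|S|}$. The letter $d$ always denotes a positive integer. If the dimension is at most $d$, then Sauer's lemma \cite{Sau} gives
\begin{equation}\label{sauer}
|\cA_{|S}|\le (e|S|/d)^d\quad\mbox{for}\;\; d\le |S|<\infty .
\end{equation}

\noindent
Bednorz and Lata\l{}a \cite{BL} proved that L\'evy's maximal inequality extends from partial sums to every such class. Namely, for finite sums of independent symmetric random vectors $X_i$ in $F$,
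\begin{equation}\label{bl}
\E\sup_{A\in\cA}\Big\|\sum_{i\in A}X_i\Big\|\le C\sqrt d\;\E\Big\|\sum_{i\in I}X_i\Big\|.
\end{equation}
The Gaussian case goes back to \cite{Kra,Lat}. The general case was deduced from the Bernoulli Theorem, of which there are now several proofs \cite{BL,LZ,BMM1}. Bednorz \cite{Bed} treated (\ref{bl}) as a bound for a process on a product $\cA\times T$, where $T$ represents the dual unit ball. Each $t\in T$ defines its own distance on $\cA$, and a chaining on $T$ combines the resulting nets. These arguments depend on the fact that a norm is a supremum of linear functions.
\smallskip

\noindent
We show that (\ref{bl}) is a case of an embedding theorem for arbitrary functions on arbitrary product spaces. Let $(X_i,Y_i)$, $i\in I$, be independent pairs of random variables with values in a measurable space $\Omega$. Assume that each pair is \textit{exchangeable}, i.e.\ $(X_i,Y_i)$ has the law of $(Y_i,X_i)$. For $A\subset I$ define $X^A$ by
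$$
X^A_i=Y_i\;\;\mbox{for}\;i\in A,\qquad X^A_i=X_i\;\;\mbox{for}\;i\notin A .
$$
There are two main examples: resampling, where $Y$ is an independent copy of $X$, and sign changes, where the $X_i$ are symmetric and $Y=-X$. For $x\in\{-1,1\}^I$ the symbol $x^A$ always refers to sign changes.

Let $\mu_i$ be the law of $X_i$ and $\mu=\bigotimes_i\mu_i$, so that every $X^A$ has law $\mu$. Let $x^{i,y}$ denote $x\in\Omega^I$ with the $i$-th coordinate replaced by $y$. The one-sided Efron--Stein gradient of a measurable function $f:\Omega^I\to\mathbb R$ is
$$
\nabla_+f(x)=\Big(\sum_{i\in I}\int\big(f(x)-f(x^{i,y})\big)_+^2\,\mu_i(dy)\Big)^{1/2}.
$$
Boucheron, Bousquet, Lugosi and Massart \cite[Theorem 2]{BBLM} proved that for finite $I$ and $p\ge2$,
\begin{equation}\label{bblm}
\|(f(X)-\E f(X))_+\|_p\le\sqrt{3p}\,\|\nabla_+f\|_p .
\end{equation}
Our main result says that, above a critical exponent, a supremum over a VC class can be inserted in (\ref{bblm}) at the price of a numerical factor.

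\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. Let $(X_i,Y_i)_{i\in I}$ be independent exchangeable pairs and let $\cA$ be a countable class of VC dimension at most $d$. Then for every $f\in L^1(\mu)$ and every finite $p\ge C_0d$,
\begin{equation}\label{morrey}
\Big\|\sup_{A\in\cA}\big(f(X^A)-\E f(X)\big)_+\Big\|_p\le 72\sqrt p\,\|\nabla_+f\|_p .
\end{equation}
\end{thm}

\noindent
This has the form of Morrey's inequality: one derivative in $L^p$ controls a supremum once $p$ is large compared with the dimension. The number of coordinates plays no role.

If the oscillation of $f$ in the $i$-th variable is bounded by a number $c_i$, then Dudley's bound for the distance $(\sum_{i\in A\triangle B}c_i^2)^{1/2}$ gives an estimate in terms of $(\sum_i c_i^2)^{1/2}$. For a general $f$ the natural distance on $\cA$ depends on the very randomness that drives the process, and there is no set $T$ on which to chain. We use the following result instead. By a polynomial we mean a multilinear polynomial in finitely many variables, with real coefficients unless stated otherwise.

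\begin{thm}\label{poly}
If $\cA$ has VC dimension at most $d$, then every polynomial $Q$ of degree at most $k$ satisfies
$$
\Big\|\sup_{A\in\cA}|Q(\eps^A)|\Big\|_2\le\Big(2+\frac kd\Big)^{Cd}\|Q(\eps)\|_2 .
$$
\end{thm}

\noindent
So $\cA$ behaves as if its size were polynomial in $k$, however many variables $Q$ has. Polynomial growth in $k$ is what allows a finite exponent in (\ref{morrey}).
\smallskip

\noindent
One example shows the limits of both theorems. Let $S\subset I$ have $k\ge1$ elements, and let $f(x)=\prod_{i\in S}(1+x_i)/2$ on $\{-1,1\}^I$. Then $\E f(\eps)=2^{-k}\le1/2$ and $\nabla_+f=\sqrt{k/2}\,f$, while
$$
\PP\Big(\sup_{A\in\cA}f(\eps^A)=1\Big)=2^{-k}|\cA_{|S}| .
$$
Suppose that (\ref{morrey}) holds for sign changes of $\eps$, with some $1\le p<\infty$ and some constant $K$ in place of $72\sqrt p$. It follows that $|\cA_{|S}|\le(2K^2k)^{p/2}$ for all such $S$, so $\cA$ has finite VC dimension. For the class of all subsets of size at most $d$ of an infinite set, it follows that $p\ge2d$. For this class and $k\ge d$, the same $f$ shows that the constant in Theorem \ref{poly} is at least
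$$
\Big(\sum_{j\le d}\binom kj\Big)^{1/2}\ge\max\{2,k/d\}^{d/2}\ge(2+k/d)^{d/4}.
$$
Thus the exponents in both theorems are optimal up to absolute factors. We do not determine these factors. In particular, we do not know whether every $p>2d$ is admissible, with a constant depending on $p$ and $d$.
\smallskip

\noindent
Take now a finite sum $\sum_i\eps_iv_i$ with $v_i\in F$, and put $\sigma^2=\sup_{\|x^*\|\le1}\sum_ix^*(v_i)^2$. For a class of dimension at most $d$, Theorem \ref{main} gives
\begin{equation}\label{one}
\E\sup_{A\in\cA}\Big\|\sum_{i\in A}\eps_iv_i\Big\|\le\E\Big\|\sum_{i\in I}\eps_iv_i\Big\|+C\sqrt d\,\sigma
\end{equation}
and, for all $s\in\mathbb R$ and $\delta>0$,
\begin{equation}\label{levy}
\PP\Big(\sup_{A\in\cA}\Big\|\sum_{i\in A}\eps_iv_i\Big\|\ge s+\delta\Big)\le\Big(1+\frac{C\sqrt d\,\sigma}{\delta}\Big)^{Cd}\PP\Big(\Big\|\sum_{i\in I}\eps_iv_i\Big\|>s\Big).
\end{equation}
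Khintchine's inequality gives $\sigma\le C\E\|\sum_i\eps_iv_i\|$, so (\ref{one}) implies (\ref{bl}) by conditioning. This proof of (\ref{bl}) uses neither chaining nor the Bernoulli Theorem.
\smallskip

\noindent
Bednorz \cite[Section 4]{Bed} also asked which bounded sets $U\subset\mathbb R^I$ can replace the indicators $1_A$ in (\ref{bl}). He gave a necessary condition and a different sufficient condition, both in terms of the shattering dimension of $U$. Theorem \ref{mult} shows that the best constant for vectors is equivalent to the best constant for real Bernoulli sums, and that the shattering dimension cannot decide whether it is finite. That part is independent of Theorem \ref{main}. It combines the Bernoulli Theorem with the idea of Maurer's chain rule \cite{Mau}.
\smallskip

\noindent
Section 2 contains the combinatorial part of the argument. Theorems \ref{main} and \ref{poly} are proved together in Section 3, using (\ref{sauer}) and (\ref{bblm}). The remaining sections treat Gaussian functionals, sums of symmetric vectors, conditional expectations and higher derivatives.

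\section{Interpolation on VC classes}

Every function on a finite class of VC dimension $d$ is the restriction of a polynomial of degree at most $d$. This is the linear algebra proof of Sauer's lemma \cite{FP,Smo}, and it gives no useful bound on the coefficients. For arbitrary finite set systems, related quasi-polynomial bounds are known in population recovery \cite{WY,LoZ} and for inclusion--exclusion formulas \cite{GMPST}. We need degree $O(d)$ and polynomial coefficients at the same time. The next lemma is an unbalanced version of the halving argument used in \cite{WY}.

For a finite set $B$ write $x_B=\prod_{i\in B}x_i$. The \textit{weight} of a polynomial $R=\sum_Bc_Bx_B$ is $\wt(R)=\sum_B|c_B|$. Logarithms are natural.

\begin{lem}\label{step}
Let $0<\gamma\le1/2$ and let $\cC\subset\{-1,1\}^k$ have $m\ge1$ elements. Every function $\varphi:\cC\to[-1,1]$ agrees on $\cC$ with a polynomial $R$ such that
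$$
\deg R\le\gamma^{-1}\log m,\qquad \wt(R)\le m^2(1+2\gamma^2)^k .
$$
\end{lem}
\begin{proof}
We use induction on $k$. For $k=0$ take a constant. For $k\ge1$ write $x=(x',x_k)$ and put
$$
\cC_\pm=\{x':\,(x',\pm1)\in\cC\},\qquad m_\pm=|\cC_\pm| .
$$
Changing the sign of $x_k$ if necessary, we may assume that $m_-\le m_+$.

Suppose first that $m_-\ge\gamma m$, so that $1\le m_\pm\le(1-\gamma)m$. Let $R_\pm$ be the polynomials given by the induction hypothesis for $\varphi(\cdot,\pm1)$ on $\cC_\pm$. Then
$$
R=\frac{1+x_k}2R_++\frac{1-x_k}2R_-
$$
agrees with $\varphi$ on $\cC$. Its degree is at most $1+\gamma^{-1}\log((1-\gamma)m)\le\gamma^{-1}\log m$. Its weight is at most $(m_+^2+m_-^2)(1+2\gamma^2)^{k-1}$, which suffices.

Suppose now that $m_-<\gamma m$. The set $\cC_+\cup\cC_-$ has at most $m$ elements. Define $\psi$ on it by $\psi=\varphi(\cdot,1)$ on $\cC_+$ and $\psi=0$ elsewhere, and let $R_0$ be given by the induction hypothesis for $\psi$. If $\cC_-$ is empty, take $R=R_0$. Otherwise let $R_1$ be given by the induction hypothesis for $(\varphi(\cdot,-1)-\psi)/2$ on $\cC_-$. Then
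$$
R=R_0+(1-x_k)R_1
$$
agrees with $\varphi$ on $\cC$. Since $\log(1/\gamma)\ge\gamma$, the second summand has degree at most $1+\gamma^{-1}\log(\gamma m)\le\gamma^{-1}\log m$. Finally, $\wt(R)\le(m^2+2\gamma^2m^2)(1+2\gamma^2)^{k-1}$.
\end{proof}

\noindent
We apply the lemma again to each monomial that it produces. By Sauer's lemma the logarithms of the successive costs are bounded by a geometric sequence. From now on we put
$$
D=100d .
$$

\begin{prop}\label{interp}
Let $\cA$ have VC dimension at most $d$. For every finite $S\subset I$ there are numbers $c_{S,B}$, $B\subset S$, which vanish for $|B|>D$ and satisfy
\begin{equation}\label{repr}
(-1)^{|A\cap S|}=\sum_{B\subset S}c_{S,B}(-1)^{|A\cap B|}\quad\mbox{for all}\;A\in\cA
\end{equation}
and
$$
\sum_{B\subset S}|c_{S,B}|\le\max\{1,|S|/d\}^{30d}.
$$
\end{prop}
\begin{proof}
We use induction on $k=|S|$. If $k\le D$, take $c_{S,S}=1$ and all other coefficients equal to zero. Suppose that $\lambda=k/d>100$. Let $\cC\subset\{-1,1\}^S$ consist of the vectors equal to $-1$ exactly on $A\cap S$, for $A\in\cA$. By (\ref{sauer}), $|\cC|\le(e\lambda)^d$.

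Apply Lemma \ref{step} to $\varphi(x)=x_S$ with $\gamma=\lambda^{-1/2}$. For $\lambda\ge100$ we have $\log(e\lambda)\le\lambda^{2/5}$ and $e^4\le\lambda$. Hence the resulting polynomial satisfies
$$
\deg R\le d\sqrt\lambda\,\log(e\lambda)\le d\lambda^{9/10}<k,\qquad \wt(R)\le(e\lambda)^{2d}e^{2d}\le\lambda^{3d}.
$$
By the induction hypothesis, each monomial of $R$ agrees on $\cC$ with a polynomial in the same variables of degree at most $D$ and weight at most $(\lambda^{9/10})^{30d}=\lambda^{27d}$. Substituting these into $R$ gives (\ref{repr}) with total weight at most $\lambda^{30d}$.
\end{proof}

\section{Upper bounds}

Up to and including Lemma \ref{boot} we assume that $I$ is finite and that $\cA$ has VC dimension at most $d$. Let $N(k)$ be the least constant such that
$$
\Big\|\max_{A\in\cA}|Q(\eps^A)|\Big\|_2\le N(k)\|Q(\eps)\|_2\quad\mbox{whenever}\;\deg Q\le k .
$$
Put $N=N(D)$. At this point we only know that $1\le N\le|\cA|^{1/2}<\infty$. We first prove both theorems with bounds that involve $N$. Then we apply the resulting form of (\ref{morrey}) to polynomials of degree $D$ and deduce that $\log N\le Cd$.

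\smallskip

\noindent
The first step combines Proposition \ref{interp} with a random restriction, a usual device in decoupling.

\begin{lem}\label{restr}
For all $k\ge0$ we have $N(k)\le Ne^{50d}(1+k/d)^{80d}$.
\end{lem}
\begin{proof}
We may assume that $k\ge1$. Let $Q=\sum_{|S|\le k}a_Sx_S$. Let $J\subset I$ be a random set, independent of $\eps$, which contains each index independently with probability $\theta=D/(k+D)$. For $B\subset S$ put $\pi_{S,B}=\PP(J\cap S=B)>0$. If $|S|\le k$ and $|B|\le D$, then
\begin{equation}\label{pi}
\pi_{S,B}\ge\theta^D(1-\theta)^k\ge(1+k/D)^{-D}e^{-D}.
\end{equation}
Define
$$
Q_J(x)=\sum_{|S|\le k}a_S\,\frac{c_{S,S\cap J}}{\pi_{S,S\cap J}}\,x_S .
$$
By (\ref{repr}), for every $A\in\cA$ and every $x$,
$$
\E_JQ_J(x^{A\cap J})=\sum_Sa_Sx_S\sum_{B\subset S}c_{S,B}(-1)^{|A\cap B|}=Q(x^A).
$$
Once $J$ and the coordinates outside $J$ are fixed, $Q_J$ is a polynomial of degree at most $D$ in the remaining variables. So Jensen's inequality and the definition of $N$, used conditionally, give
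\begin{align*}
\E\max_{A\in\cA}Q(\eps^A)^2&\le\E_J\E_\eps\max_{A\in\cA}Q_J(\eps^{A\cap J})^2\\
&\le N^2\,\E_J\E_\eps Q_J(\eps)^2=N^2\sum_Sa_S^2\sum_{B\subset S}\frac{c_{S,B}^2}{\pi_{S,B}} .
\end{align*}
By Proposition \ref{interp} and (\ref{pi}), the inner sum is at most $e^{100d}(1+k/d)^{160d}$.
\end{proof}

\noindent
We pass to general exchangeable pairs. Let $E_i$ denote integration of the $i$-th variable with respect to $\mu_i$, and put
$$
L=\sum_{i\in I}(\Id-E_i),\qquad P_t=e^{-tL}=\prod_{i\in I}\big(e^{-t}\Id+(1-e^{-t})E_i\big).
$$
The $P_t$ are Markov operators, symmetric with respect to $\mu$.

\begin{lem}\label{heat}
For $2\le p<\infty$, $0<t\le1$ and $f\in L^p(\mu)$,
$$
\Big\|\max_{A\in\cA}|P_tf(X^A)|\Big\|_p\le\Big(N(500/t)^{81d}\Big)^{2/p}\|f\|_p .
$$
\end{lem}
\begin{proof}
Since $|P_tf|^{p/2}\le P_t(|f|^{p/2})$, it is enough to treat $p=2$. Consider the Hoeffding decomposition
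$$
f=\sum_kf_k,\qquad f_k=\sum_{|S|=k}\;\prod_{i\in S}(\Id-E_i)\prod_{i\notin S}E_i\,f .
$$
The $f_k$ are orthogonal and $P_tf_k=e^{-tk}f_k$. Each $f_k$ is a sum of functions of $k$ coordinates.

For $z\in\{-1,1\}^I$ let $B(z)=\{i:\,z_i=-1\}$. For fixed $(X,Y)$ the function $Q(z)=f_k(X^{B(z)})$ is a polynomial of degree at most $k$, and $Q(z^A)=f_k(X^{B(z)\triangle A})$. By exchangeability, for each fixed $B$ the family $(X^{B\triangle A})_{A\subset I}$ has the same joint law as $(X^A)_{A\subset I}$. Taking $\eps$ independent of $(X,Y)$, we get
$$
\E\max_{A\in\cA}f_k(X^A)^2=\E\max_{A\in\cA}Q(\eps^A)^2\le N(k)^2\,\E Q(\eps)^2=N(k)^2\|f_k\|_2^2 .
$$
It remains to estimate $\sum_ke^{-tk}N(k)$. We have
$$
1+\frac kd\le\frac{160}t\Big(1+\frac{tk}{160d}\Big)\le\frac{160}t\,e^{tk/(160d)},\qquad\sum_{k\ge0}e^{-tk/2}\le\frac3t .
$$
By Lemma \ref{restr} the sum is at most $Ne^{50d}(160/t)^{80d}\cdot3/t\le N(500/t)^{81d}$.
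\end{proof}

\noindent
For large $p$ this bound grows more slowly than $t^{-1/2}$ as $t\to0$, and one derivative is enough to pay for it. We show this by semigroup interpolation and duality, in the spirit of Pisier \cite{Pis}. The gradient estimate (\ref{grad}) below is a discrete form of Stein's argument for square functions with exponent at most $2$, see \cite{Ste}.

\begin{prop}\label{semi}
Inequality (\ref{morrey}) holds for all bounded measurable $f$ and all finite
$$
p\ge p_0:=\max\{648d,\;2\log N\}.
$$
\end{prop}
\begin{proof}
Assume that $\E f(X)=0$. Put $Z=\max_Af(X^A)_+$ and $q=p/(p-1)\in(1,2)$. We may suppose that $\|Z\|_p>0$. Let $\xi=(Z/\|Z\|_p)^{p-1}$, so that $\|\xi\|_q=1$, and let $A^*$ be a measurable choice of a set maximizing $f(X^A)$.

The measure $W\mapsto\E\,\xi1_W(X^{A^*})$ on $\Omega^I$ is dominated by $|\cA|\,\|\xi\|_\infty\,\mu$. Hence it has a bounded density $h\ge0$, and
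$$
\int gh\,d\mu=\E\,\xi g(X^{A^*})\;\;\mbox{for}\;g\in L^1(\mu),\qquad\int fh\,d\mu=\|Z\|_p .
$$
Put $h_t=P_th$. For $p\ge p_0$ the constant in Lemma \ref{heat} is at most $e(500/t)^{1/4}\le13t^{-1/4}$. Since $\int gh_t\,d\mu=\E\,\xi P_tg(X^{A^*})$, H\"older's inequality and duality give
\begin{equation}\label{hq}
\|h_t\|_q\le13t^{-1/4},\qquad0<t\le1 .
\end{equation}
The operator $L$ is bounded on $L^\infty(\mu)$, and $h_t\ge(1-e^{-t})^{|I|}\int h\,d\mu>0$ for $t>0$. This justifies the differentiations below.

Let $\cE(u,v)=\int uLv\,d\mu$. Interchanging the variables $x_i$ and $y$, we see that
$$
\cE(u,v)=\sum_{i\in I}\iint\big(u(x)-u(x^{i,y})\big)_+\big(v(x)-v(x^{i,y})\big)\,\mu_i(dy)\,\mu(dx).
$$
In particular $\cE(u,v)\le\int\nabla_+u\,\nabla_+v\,d\mu$. Therefore
\begin{align}
\|Z\|_p&=\int fh_1\,d\mu+\int_0^1\cE(f,h_t)\,dt\nonumber\\
&\le\|f_+\|_p\|h_1\|_q+\|\nabla_+f\|_p\int_0^1\|\nabla_+h_t\|_q\,dt .\label{split}
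\end{align}
By (\ref{bblm}) and (\ref{hq}), the first term is at most $23\sqrt p\,\|\nabla_+f\|_p$.

For $a\ge b>0$, concavity gives $a^{q-1}-b^{q-1}\ge(q-1)a^{q-2}(a-b)$. Hence
$$
\cE(h_t,h_t^{q-1})\ge(q-1)\int h_t^{q-2}(\nabla_+h_t)^2\,d\mu .
$$
Using H\"older's inequality and $1/(q-1)=p-1$, we obtain
\begin{align}
\|\nabla_+h_t\|_q^2&\le\|h_t\|_q^{2-q}\int h_t^{q-2}(\nabla_+h_t)^2\,d\mu\nonumber\\
&\le(p-1)\|h_t\|_q^{2-q}\,\cE(h_t,h_t^{q-1})=-\frac{p-1}2\,\frac d{dt}\|h_t\|_q^2 .\label{grad}
\end{align}
For $0<s\le1/2$, the Cauchy--Schwarz inequality, (\ref{grad}) and (\ref{hq}) yield
$$
\int_s^{2s}\|\nabla_+h_t\|_q\,dt\le\sqrt{sp/2}\,\|h_s\|_q\le13\sqrt{p/2}\;s^{1/4}.
$$
Summing over $s=2^{-j}$, $j\ge1$, we find that the last integral in (\ref{split}) is at most $49\sqrt p$. The two terms add up to (\ref{morrey}).
\end{proof}

\noindent
It remains to bound $N$. We dominate a polynomial of degree $D$ by a function whose logarithm has gradient of order $\sqrt D$ at every point.

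\begin{lem}\label{boot}
We have $\log N\le Cd$.
\end{lem}
\begin{proof}
Let $Q=\sum_{|S|\le D}a_Sx_S$ with $\sum_Sa_S^2=1$. On $\{-1,1\}^I$ define
$$
\partial_BQ=\sum_{S\supset B}a_Sx_{S\setminus B},\qquad H=\Big(\sum_{B\subset I}(\partial_BQ)^2\Big)^{1/2},\qquad H_i=\Big(\sum_{B\ni i}(\partial_BQ)^2\Big)^{1/2}.
$$
If $B$ is a maximal set with $a_B\ne0$, then $\partial_BQ=a_B$, so $H>0$ everywhere. The function $H_i$ does not depend on $x_i$. Moreover
$$
|Q|\le H,\qquad H_i\le H,\qquad\sum_iH_i^2\le DH^2,\qquad\E H(\eps)^2=\sum_S2^{|S|}a_S^2\le2^D .
$$
The difference $\partial_BQ(x)-\partial_BQ(x^{\{i\}})$ equals $2x_i\partial_{B\cup\{i\}}Q(x)$ for $i\notin B$, and it vanishes for $i\in B$. Hence $|H(x)-H(x^{\{i\}})|\le2H_i(x)$. In particular $H(x)\le3H(x^{\{i\}})$. So $f=\log H$ satisfies
$$
|f(x)-f(x^{\{i\}})|\le\frac{2H_i(x)}{\min\{H(x),H(x^{\{i\}})\}}\le\frac{6H_i(x)}{H(x)},
$$
and consequently $\nabla_+f\le\sqrt{18D}$. By Jensen's inequality, $\exp(2\E f(\eps))\le2^D$.

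Put $Z=\max_A(f(\eps^A)-\E f(\eps))_+$ and $b=72\sqrt{18D}$. Proposition \ref{semi}, applied to sign changes, gives $\|Z\|_j\le b\sqrt{\max\{p_0,j\}}$ for all integers $j\ge1$. Using $j^j\le e^jj!$ and then the Cauchy--Schwarz inequality, we get
$$
\E e^{2Z}\le e^{2b\sqrt{p_0}}+\sum_{j\ge0}\frac{(2b\sqrt e)^j}{\sqrt{j!}}\le e^{2b\sqrt{p_0}}+\sqrt2\,e^{4eb^2}.
$$
Now $\max_AQ(\eps^A)^2\le2^De^{2Z}$. Taking expectations and then the supremum over $Q$, we arrive at
$$
\log N\le C\big(d+\sqrt{dp_0}\big)\le C\big(d+\sqrt{d\log N}\big).
$$
Since $N$ is finite, this implies $\log N\le Cd$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{poly}]
A polynomial has finitely many variables, and passing to traces does not increase the VC dimension. So Theorem \ref{poly} follows from Lemmas \ref{restr} and \ref{boot}.

Lemma \ref{boot} also gives $p_0\le C_0d$. Thus Proposition \ref{semi} proves Theorem \ref{main} for finite $I$ and bounded $f$.

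Let $I$ be infinite and $f$ bounded. Choose finite sets $I_n$ increasing to $I$, and let $f_n$ be $f$ integrated over the coordinates outside $I_n$. By convexity, $\nabla_+f_n$ is at most the corresponding integral of $\nabla_+f$, so $\|\nabla_+f_n\|_p\le\|\nabla_+f\|_p$. By martingale convergence and the countability of $\cA$, almost surely $f_n(X^A)\to f(X^A)$ for all $A\in\cA$. Apply the finite case to $f_n$ and $\cA_{|I_n}$, and use Fatou's lemma.

Finally, truncating an integrable $f$ to $[-M,M]$ does not increase $\nabla_+f$. We let $M\to\infty$ and use Fatou's lemma again.
\end{proof}

\noindent
The gradient enters (\ref{morrey}) through a finite moment, so the inequality can be localized to an event of arbitrarily small probability.

\begin{cor}\label{tail}
Let the pairs $(X_i,Y_i)$ and the class $\cA$ be as in Theorem \ref{main}. If $\nabla_+f\le\sigma$ holds $\mu$-almost everywhere, then for all $s\in\mathbb R$ and $\delta>0$,
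$$
\PP\Big(\sup_{A\in\cA}f(X^A)\ge s+\delta\Big)\le\Big(1+\frac{C\sqrt d\,\sigma}\delta\Big)^{Cd}\PP(f(X)>s).
$$
\end{cor}
\begin{proof}
Let $\varphi=\min\{1,(f-s)_+/\delta\}$ and $\alpha=\PP(f(X)>s)$. Then $\E\varphi(X)\le\alpha$ and $\nabla_+\varphi\le(\sigma/\delta)1_{\{f>s\}}$ almost everywhere. For $p=C_0d$, Theorem \ref{main} gives
$$
\Big\|\sup_{A\in\cA}\varphi(X^A)\Big\|_p\le\alpha+72\sqrt p\,\frac\sigma\delta\,\alpha^{1/p}\le\Big(1+72\sqrt p\,\frac\sigma\delta\Big)\alpha^{1/p}.
$$
On the event under consideration this supremum equals $1$.
\end{proof}

\section{Gaussian case}

For Gaussian variables the result can be stated with the ordinary gradient, and it includes the continuity assertion of Morrey's theorem. Fix $r\in[-1,1]$. Let $(g_i,g_i')$, $i\in I$, be independent pairs of jointly Gaussian standard variables with correlation $r$. Put $G=(g_i)_{i\in I}$, and let $G^A$ be obtained by replacing $g_i$ with $g_i'$ for $i\in A$. The values $r=-1$ and $r=0$ give sign changes and resampling.

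Let $\mathbb D^{1,p}$ be the Gaussian Sobolev space. It is the completion of the functions $f(x)=\varphi((x_i)_{i\in S})$, with $S$ finite and $\varphi$ smooth and bounded together with all its derivatives, in the norm $\|f\|_p+\|\,|\nabla f|\,\|_p$. Here $|\nabla f|$ is the Euclidean length of the gradient.

We give the subsets of $I$ the product topology of $\{0,1\}^I$. Taking the closure of a class does not change its traces on finite sets, and so preserves its VC dimension.

\begin{cor}\label{gauss}
Let $\cA$ be a closed class of VC dimension at most $d$, and let $C_0d\le p<\infty$. For every $f\in\mathbb D^{1,p}$ the process $(f(G^A))_{A\in\cA}$ has a continuous modification, which satisfies
\begin{equation}\label{gm}
\Big\|\sup_{A\in\cA}|f(G^A)-\E f(G)|\Big\|_p\le C\sqrt p\,\big\|\,|\nabla f|\,\big\|_p .
\end{equation}
\end{cor}
\begin{proof}
First let $f$ be given by $\varphi$ and $S$ as above. On $\{-1,1\}^{S\times\{1,\ldots,M\}}$ put
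$$
f_M(x)=\varphi(\bar x),\qquad\bar x_i=M^{-1/2}\sum_{j\le M}x_{ij}.
$$
By Taylor's formula, uniformly in $x$,
$$
\nabla_+(\pm f_M)(x)^2\le2|\nabla\varphi(\bar x)|^2+O(M^{-1/2}).
$$
The sets $(A\cap S)\times\{1,\ldots,M\}$, $A\in\cA$, form a class of VC dimension at most $d$. Apply Theorem \ref{main} to this class, to $\pm f_M$, and to independent pairs of symmetric signs with correlation $r$. As $M\to\infty$, the central limit theorem gives (\ref{gm}).

For such $f$ the process depends only on $A\cap S$, so it is continuous. By (\ref{gm}), the linear map sending $f$ to this process extends to a bounded map from $\mathbb D^{1,p}$ into the space of $p$-integrable random continuous functions on the compact set $\cA$. For each $A$ the value of the extension is $f(G^A)$ almost surely, because $G^A$ has the law of $G$. Inequality (\ref{gm}) passes to the limit.
\end{proof}

\section{Bernoulli case}

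We return to sums of independent symmetric vectors.

\begin{cor}\label{sums}
Let $I$ be finite, let $\cA$ have VC dimension at most $d$, and let $2C_0d\le p<\infty$. Let $X_i$ be independent symmetric random vectors in $F$ with finite $p$-th moments, and put
$$
\Sigma=\sup_{\|x^*\|\le1}\Big(\sum_{i\in I}x^*(X_i)^2\Big)^{1/2}.
$$
Then
$$
\Big(\E\max_{A\in\cA}\Big\|\sum_{i\in A}X_i\Big\|^p\Big)^{1/p}\le\E\Big\|\sum_{i\in I}X_i\Big\|+C\sqrt p\,\|\Sigma\|_p .
$$
For $X_i=\eps_iv_i$, inequalities (\ref{one}) and (\ref{levy}) hold.
\end{cor}
\begin{proof}
Take $\Omega=F$, $Y=-X$ and $f(x)=\|\sum_ix_i\|$. The class $\cA'=\cA\cup\{\emptyset\}$ has dimension at most $d+1\le2d$. For $A\in\cA$,
$$
\Big\|\sum_{i\in A}X_i\Big\|\le\frac{f(X)+f(X^A)}2\le\max_{B\in\cA'}f(X^B).
$$
Given $x$, choose $x^*$ in the dual unit ball with $x^*(\sum_ix_i)=f(x)$. Then $f(x)-f(x^{i,y})\le x^*(x_i-y)$. As the $\mu_i$ are symmetric,
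$$
\nabla_+f(x)^2\le\sum_ix^*(x_i)^2+\sum_i\int x^*(y)^2\,\mu_i(dy).
$$
Hence $\nabla_+f(X)^2\le\Sigma^2+\E\Sigma^2$, and Theorem \ref{main} for $\cA'$ gives the first assertion.

If $X_i=\eps_iv_i$, then $\Sigma=\sigma$. The choice $p=2C_0d$ gives (\ref{one}), and Corollary \ref{tail} gives (\ref{levy}).
\end{proof}

\noindent
We now turn to the question of \cite{Bed} on general multipliers. For a nonempty set $U\subset\mathbb R^I$, let $K(U)\in[0,\infty]$ be the least constant such that
$$
\E\sup_{u\in U}\Big\|\sum_iu_iX_i\Big\|\le K(U)\,\E\Big\|\sum_iX_i\Big\|
$$
for every $F$ and all finite families of independent, symmetric, integrable $X_i$ in $F$. Its scalar counterpart is
$$
w(U)=\sup_t\;\E\sup_{u\in U}\Big|\sum_iu_it_i\eps_i\Big|,
$$
where $t$ runs over finitely supported real sequences with $\|t\|_2\le1$. Uniform widths of this kind appear in the work of Gin\'e and Zinn on uniform Donsker classes \cite{GZ}.

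A set $S\subset I$ is \textit{$\delta$-shattered} by $U$ if there are levels $(a_i)_{i\in S}$ such that, for each $B\subset S$, some $u\in U$ satisfies $u_i\le a_i$ on $B$ and $u_i\ge a_i+\delta$ on $S\setminus B$. The shattering dimension $\mathrm{vc}(U,\delta)$ is the supremum of the sizes of such sets.

We use two known results. Below $I$ is finite and $g(T)=\E\sup_{t\in T}\sum_it_ig_i$.
\begin{itemize}
\item The Bernoulli Theorem \cite[Theorem 1.1]{BL}. If $T\subset\mathbb R^I$ and $b=\E\sup_{t\in T}\sum_it_i\eps_i<\infty$, then $T\subset T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\le Cb$ and $g(T_2)\le Cb$.
\item Talagrand's comparison theorem \cite[Chapter 2]{Tal}. If a separable process satisfies $\PP(|\Phi(t)-\Phi(s)|>r\|t-s\|_2)\le2e^{-r^2/2}$ for all $r>0$ and $s,t\in T$, then $\E\sup_{s,t\in T}|\Phi(t)-\Phi(s)|\le Cg(T)$.
\end{itemize}
The Gaussian step of the next proof is a simple case of Maurer's chain rule \cite{Mau}. See \cite[Lemma 2.1]{BMM2} for its linear form and \cite{CR} for a related chain rule for Bernoulli processes.

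\begin{thm}\label{mult}
For every nonempty $U\subset\mathbb R^I$ we have $w(U)\le K(U)\le Cw(U)$. Moreover, there are sets $U_1,U_2\subset[-1,1]^{\mathbb N}$ such that $\mathrm{vc}(U_1,\delta)=\mathrm{vc}(U_2,\delta)$ for all $\delta>0$, but $K(U_1)<\infty$ and $K(U_2)=\infty$.
\end{thm}
\begin{proof}
The choice $X_i=t_i\eps_i$ gives the lower bound. For the upper bound we may assume that $I$ is finite and $0<w=w(U)<\infty$. Note that $|u_i|\le w$ for all $u\in U$ and $i\in I$. By symmetry and conditioning it is enough to consider $X_i=\eps_iv_i$.

Let $T=\{(x^*(v_i))_{i\in I}:\,\|x^*\|\le1\}$, so that $b=\E\|\sum_i\eps_iv_i\|$, and take $T_1,T_2$ from the Bernoulli Theorem. Since $0\in T$, we can translate these sets in opposite directions so that $0\in T_2$. This at most doubles the bound for $T_1$.

Put $\Phi(t)=\sup_{u\in U}|\sum_iu_it_ig_i|$. Conditioning on the $|g_i|$, we get
$$
\E\Phi(t)\le w\,\E\Big(\sum_it_i^2g_i^2\Big)^{1/2}\le w\|t\|_2 .
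$$
As a function of $(g_i)$, the variable $\Phi(t)$ is Lipschitz with constant $w\|t\|_2$. Since $|\Phi(t)-\Phi(s)|\le\Phi(t-s)$, Gaussian concentration shows that $\Phi/(2w)$ satisfies the hypothesis of the comparison theorem. As $\Phi(0)=0$, we obtain $\E\sup_{t\in T_2}\Phi(t)\le Cwb$. Comparing signs with Gaussian variables by Jensen's inequality, we conclude that
$$
\E\sup_{u\in U}\Big\|\sum_iu_i\eps_iv_i\Big\|\le w\sup_{t\in T_1}\|t\|_1+\sqrt{\pi/2}\;\E\sup_{t\in T_2}\Phi(t)\le Cwb .
$$

For the second assertion let $U_1$ be the unit ball of $\ell^2$ and let $U_2=\prod_{i\ge1}[-i^{-1/2},i^{-1/2}]$. A set $S$ is $\delta$-shattered by $U_1$ exactly when $|S|\delta^2/4\le1$. It is $\delta$-shattered by $U_2$ exactly when $2i^{-1/2}\ge\delta$ for all $i\in S$. So both dimensions equal $\lfloor4/\delta^2\rfloor$. On the other hand $w(U_1)=1$, whereas $w(U_2)=(\sum_i1/i)^{1/2}=\infty$.
\end{proof}

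\section{Applications}

Our first application is a substitute for Doob's inequality. Let $\mathcal F_A$ be the $\sigma$-field generated by $X_i$, $i\in A$. No order or lattice structure is assumed on the sets $A$.

\begin{cor}\label{doob}
Let the $X_i$ be independent, let $\cA$ be a countable class of VC dimension at most $d$, and let $C_0d\le p<\infty$. Then for every $f\in L^1(\mu)$,
$$
\Big\|\sup_{A\in\cA}\big(\E(f(X)\,|\,\mathcal F_A)-\E f(X)\big)_+\Big\|_p\le72\sqrt p\,\|\nabla_+f\|_p .
$$
\end{cor}
\begin{proof}
Let $Y$ be an independent copy of $X$. Then $\E(f(X)\,|\,\mathcal F_A)=\E_Yf(X^{I\setminus A})$. The complements of the sets in $\cA$ form a class of the same dimension. Apply Jensen's inequality and Theorem \ref{main}.
\end{proof}

\noindent
For example, let $Q=\sum_Sv_Sx_S$ be a polynomial with coefficients in $F$. Its part $Q_A=\sum_{S\subset A}v_Sx_S$ satisfies $\|Q_A(\eps)\|\le\E(\|Q(\eps)\|\,|\,\mathcal F_A)$. Put
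$$
\Sigma_Q(x)=\sup_{\|x^*\|\le1}\Big(\sum_ix^*\big(\partial_{\{i\}}Q(x)\big)^2\Big)^{1/2}.
$$
A norming functional shows, as in Corollary \ref{sums}, that $\nabla_+\|Q\|\le\sqrt2\,\Sigma_Q$. Hence, for $\cA$ and $p$ as in Corollary \ref{doob},
$$
\Big(\E\sup_{A\in\cA}\|Q_A(\eps)\|^p\Big)^{1/p}\le\E\|Q(\eps)\|+C\sqrt p\,\|\Sigma_Q(\eps)\|_p .
$$
This extends (\ref{one}) to Bernoulli chaoses, with a constant that does not depend on their order.
\smallskip

\noindent
The second application concerns exponents below the critical one. As in the classical Sobolev theorem, a lack of integrability can be made up for by more derivatives.

\begin{cor}\label{sob}
Let $I$ be finite, and let the pairs $(X_i,Y_i)$ and the class $\cA$ be as in Theorem \ref{main}. If $2\le p<\infty$, $s>0$ and $sp\ge Cd$, then for every $f\in L^p(\mu)$,
$$
\Big\|\max_{A\in\cA}|f(X^A)|\Big\|_p\le K_s\,\|(\Id+L)^{s/2}f\|_p ,
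$$
where $K_s$ depends only on $s$.
\end{cor}
\begin{proof}
By Lemma \ref{boot}, the constant in Lemma \ref{heat} is at most $(2/t)^{s/4}$ if $sp\ge Cd$ with $C$ large enough. For $t\ge1$ we write $P_t=P_1P_{t-1}$ and use the bound at $t=1$. With $u=(\Id+L)^{s/2}f$ we have
$$
f=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}P_tu\,dt .
$$
Minkowski's inequality gives the assertion with
$$
K_s=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}\Big(\frac2{\min\{t,1\}}\Big)^{s/4}dt<\infty .
$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bed} W. Bednorz, \textit{Bounds for stochastic processes on product index spaces}, arXiv:1601.08053.

\bibitem{BL} W. Bednorz and R. Lata\l{}a, \textit{On the boundedness of Bernoulli processes}, Ann. of Math. 180 (2014), 1167--1203.

\bibitem{BMM1} W. Bednorz, R. Martynek and R. Meller, \textit{A short proof of the Bernoulli decomposition theorem}, arXiv:2609.21476.

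\bibitem{BMM2} W. Bednorz, R. Martynek and R. Meller, \textit{A Gaussian chain rule proof of the Banach space Hanson--Wright bound}, arXiv:2609.23147.

\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, \textit{Moment inequalities for functions of independent random variables}, Ann. Probab. 33 (2005), 514--560.

\bibitem{CR} Y. Chu and M. Raginsky, \textit{A chain rule for the expected suprema of Bernoulli processes}, preprint, 2023.

\bibitem{FP} P. Frankl and J. Pach, \textit{On the number of sets in a null $t$-design}, European J. Combin. 4 (1983), 21--23.

\bibitem{GZ} E. Gin\'e and J. Zinn, \textit{Gaussian characterization of uniform Donsker classes of functions}, Ann. Probab. 19 (1991), 758--782.

\bibitem{GMPST} X. Goaoc, J. Matou\v{s}ek, P. Pat\'ak, Z. Safernov\'a and M. Tancer, \textit{Simplifying inclusion--exclusion formulas}, arXiv:1207.2591.

\bibitem{Kra} L. Krawczyk, \textit{Maximal inequality for Gaussian vectors}, Bull. Polish Acad. Sci. Math. 44 (1996), 157--160.

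\bibitem{Lat} R. Lata\l{}a, \textit{A note on the maximal inequalities for VC classes}, Contemp. Math. 234 (1999), 125--134.

\bibitem{LZ} J. Liu and I. Zadik, \textit{A Bayesian proof of the Bernoulli theorem}, arXiv:2608.11031.

\bibitem{LoZ} S. Lovett and J. Zhang, \textit{Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions}, Proc. 47th ACM Symposium on Theory of Computing, 2015.

\bibitem{Mau} A. Maurer, \textit{A chain rule for the expected suprema of Gaussian processes}, Theoret. Comput. Sci. 650 (2016), 109--122.

\bibitem{Pis} G. Pisier, \textit{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Sau} N. Sauer, \textit{On the density of families of sets}, J. Combin. Theory Ser. A 13 (1972), 145--147.

\bibitem{Smo} R. Smolensky, \textit{Well-known bound for the VC-dimension made easy}, Comput. Complexity 6 (1996/97), 299--300.

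\bibitem{Ste} E. M. Stein, \textit{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{Tal} M. Talagrand, \textit{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014.

\bibitem{WY} A. Wigderson and A. Yehudayoff, \textit{Population recovery and partial identification}, Mach. Learn. 102 (2016), 29--56.

\end{thebibliography}

\end{document}
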